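# Secrecy by event-triggered scheduling alone in remote state estimation of marginally stable systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study remote estimation of a linear Gaussian system $(A,C)$ with spectral radius at most one, when the only defence against an eavesdropper is to withhold packets. The two links drop packets independently, acknowledgments are reliable and public, and the scheduler may depend arbitrarily on the measurements. If packets carry the local Kalman estimate, no scheduler can make the eavesdropper's average error infinite while the legitimate error is finite. If packets carry the unmodified measurements, this can become possible, and we construct a trigger that achieves it without a key. The eavesdropper's error can be made to diverge in probability, with bounded legitimate error, if and only if $(A^q,C)$ is undetectable for some $q$. For power-bounded $A$, it can be made to diverge in expectation if and only if $C$ is not injective on the subspace of marginal modes. The latter condition holds for every undamped oscillator with a scalar output.

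## 1 Introduction

A wireless sensor that reports to a remote estimator can be overheard by any nearby receiver. One family of defences changes the content of the packets, by coding [5, 6, 7] or by encryption [8]. Transmission scheduling leaves the packets as they are and only decides which of them to send. It is natural to ask how much secrecy this decision alone can provide.

For unstable systems, scheduling can keep the legitimate estimator's expected error bounded while the eavesdropper's diverges. Tsiamis, Gatsis and Pappas [2] proved this when the legitimate link is the better one. Leong, Quevedo, Dolz and Dey [3] used feedback to remove that condition. Both results rely on exponential error growth during rare runs of missed packets. As noted in [2], the eavesdropper's error still returns to small values infinitely often.

Lu, Leong and Quevedo [1] turned to systems with $\rho(A)\le1$, where exponential growth is unavailable. They regard an unbounded error at the eavesdropper as out of reach, and optimize a covariance threshold under a finite secrecy constraint instead. Lu, Quevedo, Gupta and Dey [4, Proposition 4] later showed that this error is indeed bounded when the transmission probability depends only on the time since the last acknowledgment. None of the policies in [1–4] looks at the measurements. For triggers that do, silence is informative and the optimal filters are generally not Gaussian, so the Markov chain analysis of [1, 4] does not apply.

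We treat all causal triggers for $\rho(A)\le 1$, with independent Bernoulli links and reliable acknowledgments. The answer depends on what the packets contain.

1. **Local estimates, as in [1].** Under every trigger, the eavesdropper's average error is at most a constant times the legitimate one, plus a fixed term. The constant depends only on the state dimension and the interception probability. A shared secret key does not help (Theorem 1).
2. **Measurements, as in [2].** For each period $q$ larger than the state dimension, an explicit trigger gives the legitimate estimator an error of the order it would have if the full estimate arrived every $q$ steps. The eavesdropper does essentially no better than a Kalman filter fed with every $q$-th measurement (Theorem 2).
3. **Exact conditions.** For measurement packets, we characterize the systems for which the eavesdropper's error can diverge in probability. When $A$ is power bounded, we also characterize divergence in expectation (Theorem 3). The conditions are the same for all interception probabilities in $(0,1)$.

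The construction draws on several known ideas. Randomized event triggers appear in [9]. Conveying information by selecting among unmodified samples is the principle of rejection-sampling steganography [10]. Incremental updates, for which a missed packet does lasting damage, underlie state-secrecy codes [5, 6]. Our adaptive step size is a form of zooming [11]. Loss of observability under subsampling is classical, and its effect on intermittent filtering is studied in [12]. Hu et al. [8] destroy the eavesdropper's detectability by partial encryption, whereas here it is destroyed by the choice of transmission times. Our lower bound on the eavesdropper's error is of van Trees type [13].

Section 2 states the model. Section 3 gives the impossibility result, Section 4 the trigger, and Section 5 the conditions for secrecy. Section 6 works out examples and Section 7 concludes. The longer proofs are in the appendices.

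*Notations*: $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$ are the Euclidean, operator and Frobenius norms. For a random vector, $\|Z\|_2=(\mathbb E|Z|^2)^{1/2}$. Symmetric matrices are compared in the semidefinite order. The letters $\kappa$ and $c$ denote positive constants that may change from line to line.

## 2 Problem formulation

### 2.1 System model

The process and its measurements are
$$x_{k+1}=Ax_k+w_k\quad(k\ge0),\qquad y_k=Cx_k+v_k\quad(k\ge1),$$
with $x_k\in\mathbb R^n$. The noises are independent zero-mean white Gaussian sequences with covariances $Q>0$ and $R>0$. Throughout, $\rho(A)\le1$ and $(A,C)$ is detectable. The *marginal subspace* $\mathcal M$ is the real invariant subspace belonging to the eigenvalues of modulus one, including generalized eigenvectors. We call $A$ *power bounded* if $\sup_k\|A^k\|<\infty$.

As in [1], the sensor's Kalman filter is in steady state, with posterior covariance $\bar P>0$. Thus $x_0\sim N(0,\bar P)$, independently of the noises, and $\hat x_0=0$. Put
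$$f(X)=AXA^\top+Q,\qquad S=Cf(\bar P)C^\top+R,\qquad B=f(\bar P)C^\top S^{-1/2}.$$
The local estimate obeys
$$\hat x_k=A\hat x_{k-1}+B\xi_k,\qquad \xi_k=S^{-1/2}(y_k-CA\hat x_{k-1}),$$
where the $\xi_k$ are independent standard Gaussian vectors.

The packet $z_k$ is either $\hat x_k$ for all $k$ (*estimate packets*) or $y_k$ for all $k$ (*measurement packets*). It is sent when $\nu_k=1$. It then reaches the estimator if $\gamma_k=1$ and the eavesdropper if $\gamma_k^e=1$. The sequences $(\gamma_k)$ and $(\gamma^e_k)$ are i.i.d. Bernoulli, independent of each other and of the process, with means
$$0<\lambda\le1,\qquad 0<\lambda_e<1 .$$

Let $U_0,U_1,\dots$ be further independent uniform variables, of which $U_0$ is public. A *scheduler* chooses $\nu_k\in\{0,1\}$ as a measurable function of
$$U_0,\dots,U_k,\qquad y_1,\dots,y_k,\qquad \nu_1\gamma_1,\dots,\nu_{k-1}\gamma_{k-1}.$$
It is *measurement independent* if it ignores the $y_l$.

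Both receivers know the model, the scheduler, $U_0$ and $(\nu_l,\nu_l\gamma_l)_{l\le k}$, together with the packets they have received. Let $P_k$ and $P_k^e$ be the conditional covariances of $x_k$ at the estimator and at the eavesdropper.

Let $\mathcal F_k$ be generated by all $U_l,y_l,\gamma_l,\gamma_l^e$ with $l\le k$. Both $x_k-\hat x_k$ and the innovations after time $k$ are independent of $\mathcal F_k$.

### 2.2 Problem of interest

Define
$$J=\limsup_{K\to\infty}\frac1K\sum_{k=0}^K\operatorname{tr}\mathbb E[P_k],\qquad J^e=\liminf_{K\to\infty}\frac1K\sum_{k=0}^K\operatorname{tr}\mathbb E[P^e_k].$$
The following problem is solved in [1] within the class of threshold policies.

**Problem 1:** Minimize $J$ over all schedulers, subject to $J^e\ge\underline b$.

We ask how its value grows with $\underline b$, and whether $\underline b=\infty$ can be met at finite cost.

**Definition 1.** A scheduler with $J<\infty$ achieves

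- *perfect expected secrecy* if $J^e=\infty$;
- *secrecy in probability* if $|x_k-\tilde x_k|\to\infty$ in probability for every sequence of estimates $\tilde x_k$ available to the eavesdropper.

The first notion is the time-averaged form [3, 4] of the one in [2]. The second implies the first.

Errors will be compared with the prediction error
$$\varphi(t)=\operatorname{tr}f^{\max(t,n)}(\bar P)=\operatorname{tr}\bar P+\Gamma(\max(t,n)),\qquad \Gamma(t)=\sum_{i<t}\|A^iB\|_F^2 .$$
The function $\varphi$ is nondecreasing, and
$$\varphi(t)\ge\lambda_{\min}(Q)\sum_{i<t}\|A^i\|_F^2. \tag{1}$$
Its growth is bounded uniformly over the systems considered.

**Lemma 1.** Let $D=2^{6n^2}$. Then $\varphi(2t+1)\le D\varphi(t)$ for all integers $t\ge0$. Consequently, for integers $m\ge1$ and $0\le s<m(t+1)$,
$$\varphi(s)\le(2m)^{6n^2}\varphi(t).$$

The proof is in Appendix A.

## 3 Upper bound on the expected error covariance at the eavesdropper

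A measurement-dependent trigger can use silence to inform the estimator, and silence cannot be intercepted as a packet. The next theorem limits what this can achieve.

**Theorem 1.** Consider any scheduler and any horizon $K$.

(I) With estimate packets,
$$\sum_{k=0}^K\operatorname{tr}\mathbb E[P_k^e]\le\kappa\sum_{k=0}^K\big(\operatorname{tr}\mathbb E[P_k]+\varphi(0)\big), \tag{2}$$
where $\kappa$ depends only on $n$ and $\lambda_e$.

(II) With measurement packets and $\ker C\cap\mathcal M=\{0\}$, inequality (2) holds with a constant that also depends on the system.

In both cases $J^e\le\kappa(J+\varphi(0))$, so perfect expected secrecy is impossible.

The proof is in Appendix B.

**Remark 1.** The eavesdropper in the proof uses only its most recent intercepted packet. The theorem therefore remains true if $U_0$ is a secret key and the acknowledgments are private.

It follows that, with estimate packets, no trigger improves on the design of [1] by more than a constant factor and a fixed term.

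**Corollary 1.** Use estimate packets, let $J^\star$ be the infimum in Problem 1, and suppose that some threshold policy of [1] is feasible. The smallest feasible threshold has cost at most $\kappa(J^\star+\varphi(0))$, with $\kappa$ depending only on $n,\lambda,\lambda_e$.

*Proof.* Under threshold $\bar t$, the time since the last reception equals $j$ with stationary probability $\lambda(1-\lambda)^{\max(j-\bar t,0)}/(\lambda\bar t+1)$ [1]. Lemma 1 gives $J(\bar t)\le\kappa\varphi(\bar t)$.

When $j\le\bar t$, nothing was sent in the last $j$ steps. Summing over $\lfloor\bar t/2\rfloor\le j\le\bar t$ gives
$$J^e(\bar t)\ge\tfrac\lambda2\big(\varphi(\lfloor\bar t/2\rfloor)-\varphi(0)\big).$$
If $\bar t$ is the smallest feasible threshold, then $\bar t=0$ or $J^e(\bar t-1)<\underline b$. In both cases Lemma 1 yields $J(\bar t)\le\kappa(\underline b+\varphi(0))$. Finally, $\underline b\le\kappa(J^\star+\varphi(0))$ by Theorem 1. $\square$

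## 4 Scheduling algorithm

We now use measurement packets, and transmit only in the *slots* $q,2q,\dots$, where $q>n$. Each measurement is assigned a rapidly varying phase, and the phase names a correction to the remote estimate. The sensor is more likely to send a measurement whose correction is helpful.

For parameters $\eta,\delta\in(0,1/2]$, define
$$g(\theta)=\frac1{\sqrt n}(\sin\theta,\sin2\theta,\dots,\sin n\theta)^\top,\qquad \omega=\sqrt{2\ln(40n)},$$
$$G=\delta^{-2}\sum_{i\ge0}(1+\delta)^{-2i}A^{qi}f^{q+1}(\bar P)(A^{qi})^\top>0 .$$
The phase $\theta_j$ is $\omega$ times the first entry of $S^{-1/2}y_{jq}$.

**Algorithm 1.** Set $r_1=0$ and $h_1=1$. At time $jq$, for $j=1,2,\dots$:

1. The sensor computes
$$e_j=G^{-1/2}(A\hat x_{jq-1}-r_j),\qquad \psi_j=\frac{2h_j\langle g(\theta_j),e_j\rangle+|e_j|^2-h_j^2}{|e_j|^2+h_j^2}.$$
2. It sends $y_{jq}$ with probability $p_j=\frac12+\frac18\psi_j$.
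3. With $\chi_j=\nu_{jq}\gamma_{jq}$, the sensor and the estimator both set
$$r_{j+1}=A^q\big(r_j+\eta h_j\chi_jG^{1/2}g(\theta_j)\big),\qquad h_{j+1}=\max\big\{1,\ h_j\big(1+\eta(\chi_j-\tfrac\lambda2)\big)\big\}.$$
4. The estimator outputs $A^{k-jq}r_j$ for $jq\le k<(j+1)q$. Before time $q$ it outputs $0$.

Since $|\psi_j|\le\sqrt2$, we have $p_j\in[1/4,3/4]$. The estimator needs $\theta_j$ only when it has received $y_{jq}$. No key is used, and all parameters are public.

Let $\Pi_k^q=\operatorname{Cov}(x_k\mid y_{jq},\ jq\le k)$ be the error covariance of the Kalman filter that receives every slot measurement and nothing else.

**Theorem 2.** For each $\varepsilon\in(0,1)$ there are $\eta,\delta,\kappa$, depending only on $n,\lambda,\lambda_e,\varepsilon$, with the following property. For every system of Section 2.1, every $q>n$ and every $k$, Algorithm 1 satisfies:

(I) $\operatorname{tr}\mathbb E[P_k]\le\kappa\varphi(q)$, and the output in step 4 meets this mean square bound;

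(II) $\mathbb E[P_k^e]\ge(1-\varepsilon)\Pi_k^q$;

(III) for every estimate $\tilde x_k$ available to the eavesdropper, every nonzero $d\in\mathbb R^n$ and every $r>0$,
$$\mathbb P\big(|d^\top(x_k-\tilde x_k)|<r\big)\le\frac{2r}{\sqrt{d^\top\Pi_k^qd}} .$$

The proof is in Appendix C. The difficulty is that the eavesdropper sees every transmission decision, and these decisions depend on the whole state. We show that a change of the state which leaves the slot measurements fixed can be offset by small changes in the phases of the packets that the eavesdropper missed.

## 5 Conditions for secrecy

It remains to decide when $\Pi_k^q$ is much larger than $\varphi(q)$. This happens when an approximate trajectory of the system is invisible at the sampling times.

**Lemma 2.** Let $\mathcal T\subset\{1,\dots,k\}$ be deterministic and let $1\le L\le k$ be an integer. Suppose $u_{k-L},\dots,u_k\in\mathbb C^n$ satisfy $|u_l|\le1$ and $|u_{l+1}-Au_l|\le1/L$, and that $Cu_l=0$ for all $l\in\mathcal T$ with $l>k-L$. Then $\Pi=\operatorname{Cov}(x_k\mid y_l,\ l\in\mathcal T)$ satisfies
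$$\lambda_{\max}(\Pi)\ge\tfrac18\lambda_{\min}(Q)\,L\,|u_k|^2 .$$

*Proof.* Assume $u_k\neq 0$. Passing to real or imaginary parts loses at most a factor $2$ in $|u_k|^2$, so let $u$ be real.

Shift $w_{k-L},\dots,w_{k-1}$ so that $x_l$ moves by $(l-k+L)u_l/L$ for $k-L\le l\le k$. Each noise vector moves by at most $2/L$. In whitened noise coordinates the shift has squared norm at most $4/(L\lambda_{\min}(Q))$.

The measurements indexed by $\mathcal T$ do not move. With $d=u_k/|u_k|$, the linear functional $d^\top(x_k-\mathbb E[x_k\mid y_l,\ l\in\mathcal T])$ therefore moves by $|u_k|$. Its squared norm in those coordinates is $d^\top\Pi d$. The Cauchy–Schwarz inequality finishes the proof. $\square$

**Theorem 3.** Consider measurement packets. The constants below depend on the system and the links.

(I) Secrecy in probability is achievable if and only if $(A^q,C)$ is not detectable for some $q\ge1$. In that case Algorithm 1, with a suitable period, gives $\sup_k\operatorname{tr}\mathbb E[P_k]<\infty$ and
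$$\operatorname{tr}\mathbb E[P_k^e]\ge ck,\qquad \mathbb P(|x_k-\tilde x_k|<r)\le\frac{\kappa r}{\sqrt k}$$
for all $k\ge1$, all $r>0$ and all estimates $\tilde x_k$ available to the eavesdropper.

(II) No measurement-independent scheduler achieves secrecy in probability.

(III) Let $A$ be power bounded. Perfect expected secrecy is achievable if and only if $\ker C\cap\mathcal M\ne\{0\}$. In that case:

- (a) for every integer $N\ge2$ there is a period $q$ for which Algorithm 1 gives $\operatorname{tr}\mathbb E[P_k]\le\kappa q$ for all $k$, and $\operatorname{tr}\mathbb E[P_k^e]\ge cNq$ for all $k\ge Nq$;
- (b) for every scheduler with finite cost $J_0$ and every $\varepsilon>0$, there is a scheduler with $J\le J_0+\varepsilon$ and $\operatorname{tr}\mathbb E[P_k^e]\to\infty$.

The proof is in Appendix D.

**Remark 2.** Under the condition in (III), the infimum in Problem 1 does not depend on $\underline b$. The scheduler in (b) draws its period from a heavy-tailed law, so its infinite mean comes from rare events, as in [2, 3]. The bounds in (I) and (a) do not rely on rare events: by Theorem 2(III), the eavesdropper's error has at least the stated order with probability close to one.

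## 6 Examples

Let $Q=\mathbf I$, $R=1$, $C=[1\ \ 0]$ and
$$A=(1-\epsilon)\begin{bmatrix}\cos\vartheta&-\sin\vartheta\\ \sin\vartheta&\cos\vartheta\end{bmatrix},\qquad 0<\vartheta<\pi .$$

**Undamped oscillator ($\epsilon=0$).** With estimate packets, neither form of secrecy is achievable. With measurement packets, perfect expected secrecy is achievable for every $\vartheta$, because $\mathcal M=\mathbb R^2$. Secrecy in probability is achievable exactly when $\vartheta/\pi$ is rational.

Take $\vartheta=\pi/2$ and $q=4$. The second coordinate of $A^{-k}x_k$ is a random walk whose increments are independent of all slot measurements. Theorem 2 gives $\operatorname{tr}\mathbb E[P_k^e]\ge(1-\varepsilon)k$, while the legitimate error stays bounded. An observer with no data at all has error $2k+\operatorname{tr}\bar P$.

**Lightly damped oscillator ($\epsilon\downarrow0$).** The system is now stable, with open-loop error asymptotic to $1/\epsilon$. Let $\vartheta/2\pi$ be badly approximable, for instance $\sqrt2-1$, and put $N=\lceil\epsilon^{-1/2}\rceil$. Dirichlet's theorem gives $q\le N$ with $q\vartheta/2\pi$ within $1/N$ of an integer. Bad approximability forces $q\ge cN$.

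The trajectory (11) of Appendix D, built for the undamped rotation, then satisfies $|u_{l+1}-Au_l|=O(\epsilon)$. Also $\bar P$ stays bounded, since two consecutive measurements determine the state up to noise of bounded variance. Lemma 2 and Theorem 2 give
$$J\le\kappa\,\epsilon^{-1/2},\qquad J^e\ge c\,\epsilon^{-1}.$$
The eavesdropper retains a fixed fraction of the open-loop error, and the estimator a vanishing fraction. With estimate packets, Theorem 1 shows that the same secrecy level forces $J$ to be of order $1/\epsilon$ under every scheduler.

## 7 Conclusion

For $\rho(A)\le1$, what scheduling can achieve depends on the packet format. With local estimates, every trigger obeys a linear bound between the two errors. With measurements, an explicit trigger can make the eavesdropper's error diverge, and Theorem 3 identifies the systems for which this is possible.

One case is not fully classified: perfect expected secrecy with measurement packets when $A$ has a nontrivial Jordan block on the unit circle. There, Theorem 1(II) gives a necessary condition and Theorem 3(I) a sufficient one. We have not optimized the constants, which grow rapidly with $n$.

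## Appendix A. Proof to Lemma 1

Let $s^n+a_1s^{n-1}+\dots+a_n$ be the characteristic polynomial of $A^m$. Its roots lie in the closed unit disc, so $\sum_{l\ge1}|a_l|\le2^n-1$. For $i\ge mn$, the Cayley–Hamilton theorem and the Cauchy–Schwarz inequality give
$$\|A^iB\|_F^2\le(4^n-1)\sum_{l=1}^n\|A^{i-ml}B\|_F^2 .$$
Sum over $mN\le i<m(N+1)$, where $N\ge n$. This yields $\Gamma(m(N+1))\le4^n\Gamma(mN)$, and hence $\Gamma(4mn)\le D\,\Gamma(mn)$.

For $t\ge n$, take $m=\lfloor t/n\rfloor$. Then $mn\le t$ and $2t+1\le4mn$, which proves the first claim. For $t<n$, use $\varphi(2t+1)\le\varphi(2n+1)$ and $\varphi(t)=\varphi(n)$. Iterating $\lceil\log_2m\rceil$ times proves the second claim. $\square$

## Appendix B. Proof to Theorem 1

Count time $0$ as both a transmission and an interception. Let $\tau_k$ be the time elapsed at $k$ since the last transmission, and $\tau_k^e$ the time elapsed since the last interception. Set
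$$N(t)=\sum_{k=0}^K\mathbb P(\tau_k=t),\qquad \Lambda=\sum_{k=0}^K\mathbb E\varphi(\tau_k)=\sum_t\varphi(t)N(t),$$
and define $N^e,\Lambda^e$ in the same way from $\tau^e$. Both $N$ and $N^e$ are nonincreasing. In Steps 1–3, constants depend only on $n$ and $\lambda_e$.

**Step 1: long silences are costly.** Let $\bar x_k$ be the estimator's conditional mean. Then $\operatorname{tr}\mathbb E[P_k]\ge\mathbb E|\hat x_k-\bar x_k|^2$. On $\{\tau_k=t\}$, the vector $\bar x_k$ coincides with an $\mathcal F_{k-t}$-measurable vector, since all later observations are silences.

Let $1\le t\le k$ and $s=\lceil t/2\rceil$. Given $\mathcal F_{k-s}$, the vector $\hat x_k$ is Gaussian, with variance at least $\Gamma(s)/n$ in some direction. For $\alpha>0$, it therefore lies in any given open ball of radius $\alpha\sqrt{\Gamma(s)/n}$ with conditional probability at most $\alpha$. Also $\{\tau_k=t\}\subset\{\tau_{k-s}=\lfloor t/2\rfloor\}\in\mathcal F_{k-s}$. Hence
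$$\mathbb E\big[|\hat x_k-\bar x_k|^2;\ \tau_k=t\big]\ge\frac{\alpha^2\Gamma(s)}n\Big(\mathbb P(\tau_k=t)-\alpha\,\mathbb P(\tau_{k-s}=\lfloor t/2\rfloor)\Big).$$
By Lemma 1, for all $t\ge0$,
$$\varphi(t)/D-\varphi(0)\le\Gamma(\lceil t/2\rceil)\le D\varphi(\lfloor t/2\rfloor).$$
Summing over $k$ and $t$ gives
$$\sum_{k=0}^K\operatorname{tr}\mathbb E[P_k]\ge\frac{\alpha^2}n\Big(\frac\Lambda D-(K+1)\varphi(0)-2\alpha D\Lambda\Big).$$
With $\alpha=1/(4D^2)$ we obtain
$$\Lambda\le\kappa\sum_{k=0}^K\big(\operatorname{tr}\mathbb E[P_k]+\varphi(0)\big). \tag{3}$$
This holds for both packet formats.

**Step 2: $\Lambda^e\le\kappa\Lambda$.** The transmission times cut $\{0,\dots,K\}$ into blocks. A block of length $L$ contributes $\Phi(L)=\sum_{t<L}\varphi(t)$ to $\sum_k\varphi(\tau_k)$. The interception times cut the same interval into unions of these blocks. By Lemma 1,
$$\Phi(L_1+\dots+L_m)\le\Phi(m\max_iL_i)\le m(2m)^{6n^2}\sum_i\Phi(L_i).$$
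The schedule is independent of $(\gamma_k^e)$. Given the schedule, a fixed block belongs to a union of exactly $m$ blocks with probability at most $m(1-\lambda_e)^{m-1}$. Therefore
$$\Lambda^e\le\Lambda\sum_{m\ge1}m^2(2m)^{6n^2}(1-\lambda_e)^{m-1}. \tag{4}$$

**Step 3: prediction from the last interception.** Put
$$Z_{k,t}=\hat x_k-A^t\hat x_{k-t}=\sum_{s=1}^tA^{t-s}B\xi_{k-t+s}.$$
We claim that
$$\sum_{k=0}^K\mathbb E|Z_{k,\tau^e_k}|^2\le\kappa\Lambda^e. \tag{5}$$
This is an estimate of Burkholder–Gundy type [15]. It needs proof because $\tau_k^e$ depends on the innovations.

For $2^i\le t<2^{i+1}$, write $Z_{k,t}=\sum_{j=0}^iZ^j_{k,t}$, where $Z^j_{k,t}$ collects the terms with $2^j\le s<2^{j+1}$. The number $v_{j,t}=\mathbb E|Z^j_{k,t}|^2$ does not depend on $k$, and
$$\sum_{2^i\le t<2^{i+1}}v_{j,t}\le2^j\varphi(2^{i+1}).$$
The event $\{\tau^e_k=t\}$ is contained in $\{\tau^e_{k-t+2^j-1}=2^j-1\}$, which is independent of $Z^j_{k,t}$.

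Take $m=24n^2+5$. A centered Gaussian vector $Z$ with $v=\mathbb E|Z|^2>0$ satisfies $\mathbb E|Z|^{2m+2}\le\kappa v^{m+1}$. For every $H>0$ it also satisfies $|Z|^2\le Hv+|Z|^{2m+2}/(Hv)^m$. It follows that
$$\sum_k\mathbb E\big[|Z^j_{k,t}|^2;\ \tau_k^e=t\big]\le v_{j,t}\Big(HN^e(2^i-1)+\kappa H^{-m}N^e(2^j-1)\Big).$$
Choose $H=H_{ij}=2^{(i-j)/4}$. By Cauchy–Schwarz, $|Z_{k,t}|^2\le\kappa\sum_jH_{ij}|Z^j_{k,t}|^2$. So the left side of (5) is at most
$$\kappa\sum_{j\le i}2^j\varphi(2^{i+1})\Big(2^{(i-j)/2}N^e(2^i-1)+(2D)^{-(i-j)}N^e(2^j-1)\Big).$$
Sum the first term over $j$. Sum the second over $i$, using $\varphi(2^{i+1})\le D^{i-j}\varphi(2^{j+1})$. The result is at most
$$\kappa\sum_{i\ge0}2^i\varphi(2^{i+1})N^e(2^i-1).$$
For $2^{i-1}\le t<2^i$ we have $N^e(2^i-1)\le N^e(t)$ and $\varphi(2^{i+1})\le D^2\varphi(t)$. The same holds for $i=t=0$. This proves (5).

With estimate packets, the eavesdropper can use $A^{\tau_k^e}\hat x_{k-\tau_k^e}$. Its mean square error is $\operatorname{tr}\bar P+\mathbb E|Z_{k,\tau_k^e}|^2$, so (3)–(5) prove (I).

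**Step 4: measurement packets.** Since $C$ is injective on $\mathcal M$, there is a matrix $W$ with $WCu=u$ for all $u\in\mathcal M$. The Gaussian vectors
$$E_l=\hat x_l-Wy_l=(\hat x_l-x_l)+(\mathbf I-WC)x_l-Wv_l$$
have bounded variance, because $\mathbf I-WC$ annihilates the marginal component of $x_l$.

Let the eavesdropper use $Wy_l$ in place of $\hat x_l$, and put $E_0=0$. Consider an interception block of length $L$ that starts at $l$. By (1), the additional error terms satisfy
$$\sum_{t<L}|A^tE_l|^2\le\kappa|E_l|^2\varphi(L)\le\kappa L\varphi(L)+\kappa|E_l|^2\varphi\big(\lceil|E_l|^2\rceil\big).$$
By Lemma 1, $L\varphi(L)\le\kappa\Phi(L)$, and the last term has bounded expectation. Summing the first term over the blocks and the second over all $l\le K$ gives at most $\kappa(\Lambda^e+K+1)$ in expectation. Together with (3)–(5), this proves (II). $\square$

## Appendix C. Proof to Theorem 2

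Write $\mathbb E_j$ for expectation given $\mathcal F_{jq-1}$. Under it, $\theta_j$ is Gaussian with variance $\omega^2$. Thus $|\mathbb E_j\exp(\mathrm il\theta_j)|\le1/(40n)$ for every integer $l\ne0$. The product formulas for sines and cosines give, at $\theta=\theta_j$,
$$|\mathbb E_jg|\le\frac1{40n},\qquad \mathbb E_j[gg^\top]\ge\frac{\mathbf I}{4n},\qquad \mathbb E_j[g'g'^\top]\ge\frac{\mathbf I}{4n}. \tag{6}$$
Also $|g|\le1$, $|g'|\le n$ and $|g''|\le n^2$.

With $\xi_0=0$, put
$$F=G^{-1/2}A^qG^{1/2},\qquad \zeta_j=G^{-1/2}\sum_{l=0}^{q-1}A^{q-l}B\xi_{jq+l}.$$
The definition of $G$ gives $\|F\|\le1+\delta$ and $\operatorname{Cov}\zeta_j\le\delta^2\mathbf I$. The tracking error obeys
$$e_1=\zeta_0,\qquad e_{j+1}=F\big(e_j-\eta h_j\chi_jg(\theta_j)\big)+\zeta_j. \tag{7}$$
We choose $\eta$ first. Each later condition asks only that $\delta$ be small enough.

### C.1 The estimator

Define
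$$V(e,h)=\frac{(|e|^2+h^2)^2}{h^2},\qquad \alpha=\frac{2h_je_j}{|e_j|^2+h_j^2},\qquad \beta=\frac{|e_j|^2-h_j^2}{|e_j|^2+h_j^2},$$
and write $V_j=V(e_j,h_j)$. Then $|\alpha|^2+\beta^2=1$ and $\psi_j=\langle\alpha,g\rangle+\beta$. The gradient of $\ln V$ at $(e_j,h_j)$ is $(2\alpha,-2\beta)/h_j$. The Hessian of $\ln V$ is bounded by an absolute constant times $h^{-2}$.

Let $e'=e_j-\eta h_j\chi_jg$ and $h'=h_j(1+\eta(\chi_j-\lambda/2))\ge h_j/2$. Taylor's formula gives, with an absolute constant $\kappa_0$,
$$V(e',h')\le V_j\big(1-2\eta(\chi_j\psi_j-\lambda\beta/2)+\kappa_0\eta^2\big).$$
By (6), $\mathbb E_j\psi_j^2\ge\frac1{4n}-\frac1{40n}$. Therefore
$$\mathbb E_j[\chi_j\psi_j]-\frac{\lambda\beta}2=\lambda\Big(\frac12\langle\alpha,\mathbb E_jg\rangle+\frac18\mathbb E_j\psi_j^2\Big)\ge\frac\lambda{64n}.$$

Since $V=h^2+2|e|^2+|e|^4/h^2$, replacing $h'$ by $\max(1,h')$ adds at most $1$ to $V$. Using (7) and $h'\ge1/2$, we get
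$$V_{j+1}\le V(e',h')(1+\delta+2|\zeta_j|)^4+1 .$$
The ratio $V(e',h')/V_j$ is bounded by an absolute constant, and $\zeta_j$ is independent of $\mathcal F_{jq-1}$. Hence, with $\kappa_1$ depending only on $n$,
$$\mathbb E_jV_{j+1}\le\Big(1-\frac{\eta\lambda}{32n}+\kappa_0\eta^2+\kappa_1\delta\Big)V_j+1 .$$
Choose $\eta$, and then $\delta$, so that the bracket is at most $1-\eta\lambda/(64n)$. Since $|e_j|^2\le V_j$ and $\mathbb EV_1\le\kappa$, we obtain $\sup_j\mathbb E|e_j|^2\le\kappa$.

For $k=jq+l$ with $0\le l<q$, the error of the output is
$$(x_k-A^{l+1}\hat x_{jq-1})+A^lG^{1/2}e_j .$$
The first term has mean square at most $\varphi(q)$. For the second, Lemma 1 gives
$$\operatorname{tr}\big(A^lG(A^l)^\top\big)\le\delta^{-2}\sum_{i\ge0}(1+\delta)^{-2i}\varphi((i+2)q)\le\kappa\varphi(q).$$
For $k<q$ the mean square error is at most $\varphi(q)$. This proves (I).

### C.2 The eavesdropper

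Fix $k$ and $d\neq0$. Put $m=\lfloor k/q\rfloor$ and $\sigma^2=d^\top\Pi_k^qd>0$. The vector
$$\Xi=\big(\xi_1,\dots,\xi_k,\ \bar P^{-1/2}(x_k-\hat x_k)\big)$$
is standard Gaussian. Call $(\nu_{jq},\gamma_{jq},\gamma^e_{jq})_{j\le m}$ the *record*. For a fixed record, the $h_j$ are constants and the $e_j,p_j$ are smooth functions of $\Xi$. The joint density of $\Xi$ and the record is
$$\varrho=\text{const}\cdot e^{-|\Xi|^2/2}\prod_{j\le m}p_j^{\nu_{jq}}(1-p_j)^{1-\nu_{jq}},$$
where the constant depends only on the record. All derivatives below are taken with the record fixed.

**Step 1: a direction that moves the state.** Define the unit vector $b$ by
$$d^\top\big(x_k-\mathbb E[x_k\mid y_q,\dots,y_{mq}]\big)=\sigma\langle b,\Xi\rangle .$$
The left side is uncorrelated with the slot measurements. Hence
$$\partial_by_{jq}=0\quad(j\le m),\qquad \partial_b(d^\top x_k)=\sigma .$$
The vectors $\dot\zeta_j=\partial_b\zeta_j$, for $0\le j<m$, are deterministic. The $\zeta_j$ use disjoint blocks of $\Xi$, so $\sum_j|\dot\zeta_j|^2\le\delta^2$.

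**Step 2: directions that move a single phase.** Let $\sum_{l=0}^na_ls^{n-l}$, with $a_0=1$, be the characteristic polynomial of $A$. For $1\le j<m$, let $b_j$ shift the first entry of $\xi_{jq+l}$ by $a_l/\omega$ for $0\le l\le n$. Then $|b_j|\le2^n$ and $\partial_{b_j}\theta_j=1$.

By the Cayley–Hamilton theorem, $\partial_{b_j}\hat x_l=0$ for $l\ge jq+n$. The same is clear for $l<jq$. Since $q>n$, the direction $b_j$ leaves fixed $x_k$, every $\hat x_{iq-1}$, and every slot measurement other than $y_{jq}$.

**Step 3: combining the directions.** Set $\Delta_1=\dot\zeta_0$ and, for $1\le j<m$,
$$s_j=\frac{\chi_j(1-\gamma^e_{jq})}{n^2\eta h_j}\langle g'(\theta_j),\Delta_j\rangle,\qquad \Delta_{j+1}=F\big(\Delta_j-\eta h_j\chi_jg'(\theta_j)s_j\big)+\dot\zeta_j .$$
Define the vector field $\mathcal V=b+\sum_{j<m}s_jb_j$. Along $\mathcal V$, the derivative of $\theta_j$ is $s_j$, where $s_m=0$. By (7), the derivative of $e_j$ is $\Delta_j$. Note that $\Delta_j$ is $\mathcal F_{jq-1}$-measurable and depends on $\Xi$ only through $\theta_1,\dots,\theta_{j-1}$.

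Because $|g'|\le n$,
$$|\Delta_j-\eta h_j\chi_jg's_j|^2\le|\Delta_j|^2-n^{-2}\chi_j(1-\gamma^e_{jq})\langle g',\Delta_j\rangle^2 .$$
By (6) and $p_j\ge1/4$, the right side has conditional mean at most $(1-\mu)|\Delta_j|^2$, where
$$\mu=\frac{\lambda(1-\lambda_e)}{16n^3}.$$
For $\delta\le\mu/4$ this gives $\|\Delta_{j+1}\|_2\le(1-\mu/4)\|\Delta_j\|_2+|\dot\zeta_j|$. Young's convolution inequality yields
$$\sum_{j\le m}\|\Delta_j\|_2^2\le(4\delta/\mu)^2. \tag{8}$$

**Step 4: the score.** Let $\mathcal S=-\operatorname{div}(\varrho\mathcal V)/\varrho$ and $\ell_j=\nu_{jq}/p_j-(1-\nu_{jq})/(1-p_j)$. Differentiation gives
$$\mathcal S=\langle b,\Xi\rangle+\sum_{j=1}^m(M_j+M_j'),$$
where $M_m'=0$ and otherwise
$$M_j=-\ell_j\langle\nabla_ep_j,\Delta_j\rangle,\qquad M_j'=s_j\langle b_j,\Xi\rangle-\partial_{\theta_j}s_j-\ell_js_j\,\partial_{\theta_j}p_j .$$

Both terms have conditional mean zero. For $M_j$, this holds because $\ell_j$ has mean zero given $\mathcal F_{jq-1}$ and $\xi_{jq}$. For $M_j'$, the innovations after time $jq$ are independent of $s_j$ and contribute nothing to the mean. Gaussian integration by parts in the first entry of $\xi_{jq}$, for each value of $(\nu_{jq},\gamma_{jq},\gamma^e_{jq})$, then gives
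$$\mathbb E_j[s_j\langle b_j,\Xi\rangle]=\mathbb E_j[\partial_{\theta_j}s_j+\ell_js_j\,\partial_{\theta_j}p_j].$$
Moreover, $M_j+M_j'$ is $\mathcal F_{(j+1)q-1}$-measurable. These terms are therefore orthogonal for different $j$.

Since $h_j\ge1$, we have
$$|\ell_j|\le4,\quad|\nabla_ep_j|\le1,\quad|\partial_{\theta_j}p_j|\le\frac n8,\quad|s_j|\le\frac{|\Delta_j|}{n\eta},\quad|\partial_{\theta_j}s_j|\le\frac{|\Delta_j|}\eta .$$
Also $\langle b_j,\Xi\rangle$ is independent of $\Delta_j$. Thus $\|M_j+M_j'\|_2\le(6+2^n)\|\Delta_j\|_2/\eta$. By (8), for small $\delta$,
$$\|\mathcal S\|_2\le1+\frac{4\delta(6+2^n)}{\eta\mu}\le1+\frac\varepsilon2. \tag{9}$$
If $m=0$, then $\mathcal V=b$ and (9) is immediate.

**Step 5: integration by parts.** Let $Y=d^\top(x_k-\tilde x_k)$. Algorithm 1 does not use $U_0$, so we may fix it. For a fixed record, $\tilde x_k$ is a function of the intercepted measurements. Thus $Y$ is affine with slope $\sigma$ along $b$. For each $j<m$, either $s_j$ vanishes identically, or $y_{jq}$ was not intercepted and $Y$ is constant along $b_j$.

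Let $\Psi(y)=\max(-r,\min(y,r))$. Integrate by parts along each of these constant directions, and sum over the records. Boundary terms vanish, since the $s_j$ are bounded and $\varrho$ has Gaussian decay. We obtain
$$\sigma\,\mathbb P(|Y|<r)=\mathbb E[\Psi(Y)\mathcal S]\le\min(r,\|Y\|_2)\,\|\mathcal S\|_2. \tag{10}$$
With (9), this proves (III). Letting $r\to\infty$ gives $\mathbb EY^2\ge\sigma^2(1+\varepsilon/2)^{-2}\ge(1-\varepsilon)\sigma^2$. Since $d$ is arbitrary, (II) follows. $\square$

## Appendix D. Proof to Theorem 3

**Sufficiency in (I).** If $(A^q,C)$ is not detectable, then $A^q$ has a complex eigenvector $u$ with $Cu=0$ and an eigenvalue of modulus one. This remains true for multiples of $q$, so take $q>n$.

The trajectory $u_l=A^lu$ satisfies $Cu_{jq}=0$, and $|u_l|$ is positive and periodic. After scaling, Lemma 2 with $L=k$ gives $\lambda_{\max}(\Pi_k^q)\ge ck$. Now apply Theorem 2.

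**Necessity in (I), and (II).** Let $J<\infty$. If $\mathcal M=\{0\}$, the zero estimate has bounded mean square error. So assume $\mathcal M\ne\{0\}$.

Call a subset $\mathcal T$ of the window $\{k-M+1,\dots,k\}$ *determining* if no nonzero $u\in\mathcal M$ satisfies $CA^{l-k+M}u=0$ for all $l\in\mathcal T$. Let $\mathcal D_k$ be the event that the transmission times in the window form a determining set. It suffices to find $M$ with
$$\pi_0:=\limsup_k\mathbb P(\mathcal D_k)>0 .$$

To see this, note that $\gamma^e_l=1$ throughout the window with probability $\lambda_e^M$, independently of $\mathcal D_k$. For each determining set, a left inverse gives a linear estimate of $x_k$ from the corresponding measurements. Its error is a fixed linear function of the stable component of $x_{k-M}$ and of the noises in the window, so its variance is bounded in $k$. There are at most $2^M$ such sets. For large $r$, all their errors are thus smaller than $r$, except on an event of probability at most $\pi_0\lambda_e^M/2$. The eavesdropper therefore has estimates with $\limsup_k\mathbb P(|x_k-\tilde x_k|<r)>0$.

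*Case 1: $(A^q,C)$ is detectable for every $q$.* By (1), $\varphi(t)\to\infty$. By (3) and Markov's inequality, there is $L$ such that $\sum_{k\le K}\mathbb P(\tau_k<L)\ge K/2$ for large $K$. Each transmission accounts for at most $L$ such times. So the expected number of transmissions up to time $K$ is at least $K/(3L)$ for large $K$. Consequently, for every $M$, the probability that the window contains at least $M/(6L)$ transmissions has upper limit at least $1/(6L)$.

Szemerédi's theorem [14] states that, for any given density and length, every subset of that density in a sufficiently long interval of integers contains an arithmetic progression of that length. Choose $M$ accordingly, for density $1/(6L)$ and length $n+1$. A progression of this length with difference $q$ is determining, because the unobservable subspace of $(A^q,C)$ meets $\mathcal M$ only in $0$ and $A$ is invertible on $\mathcal M$. Hence $\pi_0>0$.

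*Case 2: the scheduler is measurement independent.* Condition on all $U_l$ and $\gamma_l$. The schedule is then deterministic and the law of the process is unchanged. The estimator's error is at least that of the Kalman filter which uses every transmitted measurement.

Outside $\mathcal D_k$, there is a nonzero trajectory $u_l=A^{l-k+M}u\in\mathcal M$ with $Cu_l=0$ at all transmission times in the window. Normalize it so that $\max_{k-M\le l\le k}|u_l|=1$. By the Jordan form, $|u_l|^2$ is within constant factors of a nonnegative polynomial in $l$ of degree at most $2n$. Rescale the window to $[0,1]$ and use the equivalence of norms on polynomials of that degree. For all large $M$ this gives
$$\sum_{l=k-M+1}^k(l-k+M)|u_l|^2\ge cM^2,$$
with $c$ independent of $M$ and $u$.

Apply Lemma 2 at each time $l$ of the window, with $L=l-k+M$. We get
$$\sum_{l=k-M+1}^k\operatorname{tr}\mathbb E[P_l]\ge cM^2\big(1-\mathbb P(\mathcal D_k)\big).$$
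Averaging over $k$ gives $J\ge cM(1-\pi_0)$. Thus $\pi_0>0$ for large $M$.

**Proof of (III).** Necessity is Theorem 1(II). For sufficiency, take a unit vector $u\in\ker C\cap\mathcal M$.

On $\mathcal M$, the matrix $A$ is diagonalizable over $\mathbb C$ with eigenvalues of modulus one. Its positive and negative powers on $\mathcal M$ are therefore bounded. By Dirichlet's simultaneous approximation theorem, for each $N\ge2$ there is $q>n$ with $|A^{-q}u-u|\le1/N$. Define the $q$-periodic sequence
$$u_{jq+l}=A^l\Big(u+\frac lq(A^{-q}u-u)\Big),\qquad0\le l\le q. \tag{11}$$
It satisfies
$$Cu_{jq}=0,\qquad c\le|u_l|\le\kappa,\qquad|u_{l+1}-Au_l|\le\frac\kappa{Nq},$$
with constants independent of $N$. After scaling, Lemma 2 with $L=Nq$ gives $\lambda_{\max}(\Pi_k^q)\ge cNq$ for $k\ge Nq$. Power boundedness gives $\varphi(q)\le\kappa q$. Theorem 2 now proves (a).

For (b), let $q_i$ be the period obtained for $N=4^i$, and let $\varepsilon'\in(0,1)$. Use $U_0$ to select Algorithm 1 with period $q_i$ with probability $\varepsilon'2^{-i}/q_i$, for $i\ge1$. With the remaining probability, run the given scheduler. Both receivers know the selection, so their errors are the corresponding mixtures. Hence $J\le J_0+\kappa\varepsilon'$, and by Fatou's lemma
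$$\liminf_k\operatorname{tr}\mathbb E[P_k^e]\ge c\,\varepsilon'\sum_{i\ge1}2^i=\infty .$$
Taking $\varepsilon'$ small proves (b). Schedulers with finite cost exist by Theorem 2, so perfect expected secrecy is achievable. $\square$
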